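\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\var}{\mathbf{Var}}
\newcommand{\cov}{\mathbf{Cov}}
\newcommand{\eps}{\epsilon}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{Outlier-Robust Learning of Ising Models\\ at the Dobrushin Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

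\begin{abstract}
We give a polynomial-time algorithm that learns an Ising model on $d$ spins to total variation distance $O(\eps\log(1/\eps)+d/\sqrt N)$ from $N$ samples, an $\eps$-fraction of which have been replaced by an adversary. It requires only that the rows of the interaction matrix have $\ell_1$-norm at most $1$ and that the external field be bounded. The algorithm of Diakonikolas, Kane, Stewart and Sun requires row norms at most $1-\eta$, its error depends on $\eta$, and it handles external fields only under a stronger smallness assumption. Our class contains critical models, which have unbounded covariance and non-Gaussian fluctuations. The main tool is a dimension-free Poincar\'e inequality for this class, in which gradients are measured by the covariance matrix of the model.
\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

The Ising model is the basic model of pairwise dependence among binary variables. This paper concerns the task of learning it when part of the data is controlled by an adversary.

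\begin{definition}[Ising Model]
Let $J\in\R^{d\times d}$ be symmetric with zero diagonal, let $h\in\R^d$, and write $\theta=(J,h)$. The Ising model $P_\theta$ is the distribution on $\{\pm1\}^d$ with $P_\theta(x)\propto\exp(\frac12x^TJx+h^Tx)$. Its \emph{width} is $\max_i\sum_j|J_{ij}|$. We let $\Omega_\alpha$ be the set of parameters with width at most $1$ and $\|h\|_\infty\le\alpha$.
\end{definition}

\begin{definition}[Strong Contamination]
An \emph{$\eps$-corrupted set of $N$ samples} from $P$ is obtained from $N$ independent samples of $P$ by an adversary who sees all of them and replaces at most $\eps N$ with arbitrary points.
\end{definition}

Efficient robust estimators in high dimensions originate in \cite{DKKLMS16,LRV16}. For Ising models, Prasad et al.\ \cite{PSBR20} gave robust estimators that take exponential time. The closest work to ours is that of Diakonikolas, Kane, Stewart and Sun \cite{DKSS21}. They assume Dobrushin's condition with constant slack, that is, width at most $1-\eta$ for a fixed $\eta>0$. For $h=0$ they obtain total variation error $O_\eta(\eps\log(1/\eps))$ in polynomial time from $\wt O_\eta(d^2/\eps^2)$ samples. For $h\neq0$ they need a further inequality between the parameters, which forces the width below $1/4$.

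Diakonikolas, Kane and Sun \cite{DKS22} later showed that efficient Statistical Query (SQ) algorithms cannot achieve error $o(\eps\log(1/\eps))$, even with constant slack and $h=0$. This leaves the range of models as the main thing to improve. Wider classes are known to be learnable in total variation from \emph{uncorrupted} samples; see \cite{DKY25} and the references there.

The slack is essential to the analysis of \cite{DKSS21}, which shows that the covariance of the sufficient statistics is within constant factors of the identity. Without slack this is false. In the critical Curie--Weiss model, where $J_{ij}=1/d$ for $i\ne j$, the variable $d^{-3/4}\sum_iX_i$ converges in law to the density proportional to $e^{-y^4/12}$ \cite{EN78}. The covariance of the sufficient statistics then has an eigenvalue of order $d$. Multiplying $J$ by $1-d^{-1/2}$ moves it by only $O(d^{-1/2})$ in Frobenius norm, yet moves the distribution by $\Omega(1)$ in total variation. A general model of width $1$ can have many such directions, at different scales, all unknown to the learner.

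\subsection{Our Contributions}

We show that no slack is needed, and that any bounded external field can be allowed.

\begin{theorem}[Robustly Learning Ising Models of Width One]\label{thm:main}
Fix $\alpha\ge0$. Let $\theta^*=(J^*,h^*)\in\Omega_\alpha$ and $0<\eps<1/2$. There is a $\poly(N,d)$ time algorithm that, given $\eps$ and an $\eps$-corrupted set of $N$ samples from $P_{\theta^*}$, outputs $\wh\theta=(\wh J,\wh h)\in\Omega_\alpha$ such that, with probability at least $99/100$,
\[
\dtv(P_{\wh\theta},P_{\theta^*})\le C_\alpha\,\delta,\qquad\text{where }\ \delta=\eps\log(1/\eps)+d/\sqrt N .
\]
If $\delta\le c_\alpha$, then also $\|\wh J-J^*\|_F+\|\Sigma^{1/2}(\wh J-J^*)\Sigma^{1/2}\|_F\le C_\alpha\delta$, where $\Sigma$ is the covariance matrix of $P_{\theta^*}$. The constants $c_\alpha,C_\alpha>0$ depend only on $\alpha$.
\end{theorem}

For $\alpha=0$ this gives the error of \cite{DKSS21} with an absolute constant for all $\eta\ge0$, including $\eta=0$. It also lowers the sample size to $O(d^2/(\eps\log(1/\eps))^2)$. The first term of $\delta$ is optimal for efficient SQ algorithms \cite{DKS22}. The second is the minimax rate without corruption \cite{DMR20}.

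Our bounds are strong enough to reach slightly past the threshold, by an amount on the scale of the Curie--Weiss critical window. We make no claim for constant widths above $1$, or for unbounded fields.

\begin{corollary}\label{cor:window}
For a sufficiently small $c_\alpha>0$, the total variation guarantee of Theorem~\ref{thm:main} holds with $(1+c_\alpha/\sqrt d)\,\Omega_\alpha$ in place of $\Omega_\alpha$.
\end{corollary}

The main new ingredient is the following inequality, in which $\nabla$ is the discrete gradient.

\begin{theorem}[Covariance-Weighted Poincar\'e Inequality]\label{thm:kls}
Let $\theta\in\Omega_\alpha$, $X\sim P_\theta$ and $\Sigma=\cov[X]$. Every $F:\{\pm1\}^d\to\R$ satisfies
$\var[F(X)]\le C_\alpha\,\E[\nabla F(X)^T\Sigma\,\nabla F(X)]$.
\end{theorem}

Linear functions attain equality up to the constant. The statement is an analogue for Ising models of the Kannan--Lov\'asz--Simonovits inequality for log-concave measures (see \cite{KLS95,Mil26}), although our proof uses no results about such measures. From it we derive matching concentration and anti-concentration bounds for degree-$2$ polynomials (Theorem~\ref{thm:quad}).

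As in \cite{DKSS21}, most of the algorithm applies to a general exponential family $P_\theta(x)=\exp(\langle\theta,T(x)\rangle-\Phi(\theta))$. Let $\mu_\theta$ and $H_\theta$ be the mean and covariance of $T(X)$ under $P_\theta$, and write $\|w\|_H=(w^THw)^{1/2}$. We allow $H_\theta$ to be badly conditioned.

\begin{condition}\label{cond}
The statistic $T$ takes values in $[-1,1]^D$. The parameter set $\Omega$ is closed and convex, has diameter $\poly(D)$, and admits Euclidean projection to accuracy $\gamma$ in time $\poly(D,1/\gamma)$. For a constant $C_0$ and every $\theta\in\Omega$:
\begin{enumerate}
\item $\|\langle w,T-\mu_\theta\rangle\|_{L^p(P_\theta)}\le C_0\,p\,\|w\|_{H_\theta}$ for all $w\in\R^D$ and $p\ge2$.
\item $H_\theta\succeq I/\poly(D)$.
\item Given $\theta$, one can sample $P_\theta$ to total variation error $\gamma$ in time $\poly(D,1/\gamma)$.
\end{enumerate}
\end{condition}

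\begin{theorem}[Robust Learning with a Preconditioner]\label{thm:exp}
Assume Condition~\ref{cond}. Let $\theta^*\in\Omega$ and $0<\eps<1/2$, and suppose that $\delta=\eps\log(1/\eps)+\sqrt{D/N}$ is below a sufficiently small constant. There is a $\poly(N,D)$ time algorithm with the following guarantee. Its input is $\eps$, an $\eps$-corrupted set of $N$ samples from $P_{\theta^*}$, and a matrix $\wh H$, which may depend on the samples, with $H_{\theta^*}\preceq\wh H\preceq C_0H_{\theta^*}$. With probability at least $99/100$, its output $\wh\theta\in\Omega$ satisfies $\|\wh\theta-\theta^*\|_{H_{\theta^*}}=O(\delta)$ and $\dtv(P_{\wh\theta},P_{\theta^*})=O(\delta)$.
\end{theorem}

\subsection{Overview of Techniques}

Theorem~\ref{thm:exp} is the iterative refinement scheme of \cite{DKSS21}, analyzed in the norm of $H_{\theta^*}$. To apply it we show that, up to constant factors, $H_{\theta^*}$ is an explicit monotone function of the second moment matrix of $(1,X)$. We estimate that matrix by repeatedly shrinking an upper bound on it, as Cheng et al.\ \cite{CDGW19} do for Gaussians. Both steps depend on Theorem~\ref{thm:kls}, whose proof has three parts. Let $\ell_i(x)=h_i+\sum_jJ_{ij}x_j$ be the local field at spin $i$.

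First, we expand the square of the Glauber generator into two-spin terms. This is the discrete Bochner method \cite{BCDP06}; two-spin estimates of this kind were recently used by Wang \cite{Wan26} for spin glasses. At width $1$ the resulting curvature $I-J$ can be singular. We therefore keep a further term $\diag(\ell_i(x)^2)$, which comes from the nonlinearity of $\tanh$.

Second, this term depends on $x$ and can vanish. We show that from \emph{every} initial state, the dynamics returns $|\ell_i|$ to its typical size $a$ within time $O(a^{-2})$. The proof uses the cubic drift familiar from the critical Curie--Weiss model \cite{LLP10}. As a result, $\ell_i^2$ may be replaced by any fixed quantile of its distribution.

Third, we need its mean $m_i=\E[\ell_i^2]$ in place of a quantile. Let $R$ be the largest loss, over all $i$, in making this replacement. We then have a Poincar\'e inequality with constant $O(R)$. At the spin where the loss is largest, this inequality gives $\E[\ell_i^4]=O(m_i^2)$, with no dependence on $R$. The mean is thus comparable to a quantile at that spin, and so $R=O(1)$.

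Applied directly, a Poincar\'e inequality bounds the $L^p$ norm of a quadratic by $O(p^2)$, which would cost an extra factor $\log(1/\eps)$ in the error. To get $O(p)$, we prove that linear forms are sub-Gaussian and treat the large and small eigenvalues of the quadratic separately.

\subsection{Organization}

Section~\ref{sec:prelim} fixes notation and lists the results we quote. Sections~\ref{sec:exp} and~\ref{sec:poincare} prove Theorems~\ref{thm:exp} and~\ref{thm:kls}. Section~\ref{sec:quad} treats degree-$2$ polynomials, and Section~\ref{sec:ising} proves Theorem~\ref{thm:main} and Corollary~\ref{cor:window}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation}
For matrices, $\|\cdot\|_2$ and $\|\cdot\|_F$ are the operator and Frobenius norms, and $A_i$ is the $i$-th column of $A$. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. For symmetric matrices these symbols refer to the semidefinite order. All constants depend only on $\alpha$, or only on $C_0$ in Section~\ref{sec:exp} and Appendix~\ref{app}.

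\paragraph{Robust Mean Estimation}
A finite multiset in $\R^n$ is \emph{$(\eps,\delta)$-stable} with respect to $\mu$ if every subset containing at least a $(1-\eps)$-fraction of it has mean within $\delta$ of $\mu$, and has second moment about $\mu$ within $\delta^2/\eps$ of $I$ in operator norm.

\begin{fact}[{\cite[Theorem 1.3]{DKP20}}]\label{fact:filter}
There are a constant $C$ and a polynomial-time algorithm that, given $\eps$ and an $\eps$-corruption of a set that is $(C\eps,\delta)$-stable with respect to $\mu$, returns $\wh\mu$ with $\|\wh\mu-\mu\|_2=O(\delta)$.
\end{fact}

\paragraph{Concentration of Random Vectors}
We use two standard bounds.

\begin{fact}[{\cite[Theorem 1]{ALPT11}}]\label{fact:alpt}
Let $n\le N$ and $\kappa\ge1$. Let $Z_1,\dots,Z_N\in\R^n$ be i.i.d., with $\|Z_1\|_2\le\kappa(nN)^{1/4}$ and $\E\exp(|\langle u,Z_1\rangle|/\kappa)\le2$ for all unit vectors $u$. With probability at least $1-2e^{-c\sqrt n}$, we have $\|\frac1N\sum_iZ_iZ_i^T-\E Z_1Z_1^T\|_2\le C\kappa^2\sqrt{n/N}$.
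\end{fact}

\begin{fact}[\cite{HKZ12}]\label{fact:hkz}
If $\E e^{b^T\xi}\le e^{\kappa^2\|b\|_2^2}$ for all $b$, then $\big\|\,\|W\xi\|_2\big\|_{L^p}\le C\kappa(\|W\|_F+\sqrt p\,\|W\|_2)$ for every matrix $W$ and every $p\ge1$.
\end{fact}

\paragraph{Discrete Calculus}
Let $x^{\oplus i}$ be $x$ with coordinate $i$ flipped. Put $\partial_iF(x)=x_i(F(x)-F(x^{\oplus i}))/2$, which does not depend on $x_i$, and $\nabla F=(\partial_iF)_i$. Direct expansion and Taylor's theorem give
\begin{align}
\partial_i(fg)&=f\,\partial_ig+g\,\partial_if-2x_i\,\partial_if\,\partial_ig,\label{eq:product}\\
|\partial_i\psi(F)-\psi'(F)\,\partial_iF|&\le(\partial_iF)^2\sup\{|\psi''(y)|:|y-F|\le2|\partial_iF|\}.\label{eq:chain}
\end{align}

\paragraph{Local Fields}
Let $\theta\in\Omega_\alpha$ and $X\sim P_\theta$. Define
\[
\ell_i=h_i+J_i^Tx,\qquad t_i=\tanh\ell_i,\qquad v_i=1-t_i^2,\qquad s_i=x_i-t_i,\qquad V=\diag(v_i).
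\]
Given the other spins, $X_i$ has mean $t_i$ and variance $v_i$. Since $|\ell_i|\le1+\alpha$, we have $v_i\asymp1$ and $P_\theta(x^{\oplus i})\asymp P_\theta(x)$. Also $1-v_i\le\ell_i^2$. If the function $y$ does not depend on $x_i$, conditioning on the other spins gives the integration by parts formula
\begin{equation}\label{eq:ibp}
\E[F\,s_i\,y]=\E[v_i\,y\,\partial_iF].
\end{equation}
We will also use the inequality $\tanh y\le y-y^3/5$ for $0\le y\le 1$, and the identity
\begin{equation}\label{eq:slope}
\frac{\tanh(a+\beta)-\tanh(a-\beta)}2=\frac{\tanh\beta}{1+\sinh^2a/\cosh^2\beta}.
\end{equation}

\paragraph{Glauber Dynamics}
Let $\Delta_iF=F-\E[F\mid X_j,\ j\ne i]=s_i\,\partial_iF$ and $\Delta=\sum_i\Delta_i$. The operator $-\Delta$ generates the reversible Markov chain that resamples each spin from its conditional law at rate $1$. The range of $\Delta$ consists of all functions of mean zero, and $\E[F\,\Delta f]=\E[\nabla F^TV\nabla f]$ by \eqref{eq:ibp}. Path coupling gives the following standard bound.

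\begin{fact}[see, e.g., \cite{LP17}]\label{fact:glauber}
If $\max_i\sum_j\tanh|J_{ij}|\le1-\kappa$ with $\kappa>0$, then $O(\kappa^{-1}d\log(d/\gamma))$ Glauber updates produce a sample within total variation distance $\gamma$ of $P_\theta$.
\end{fact}

\section{Robust Learning of Ill-Conditioned Exponential Families}\label{sec:exp}

This section proves Theorem~\ref{thm:exp}. Write $\mu_*=\mu_{\theta^*}$ and $H_*=H_{\theta^*}$. By increasing $\eps$, which changes $\delta$ by at most a factor of $2$, we may assume that
\begin{equation}\label{eq:N}
\sqrt{D/N}\le\eps\log(1/\eps).
\end{equation}
In particular $1/\eps\le\poly(N)$, and $\eps$ is still below a small constant.

\subsection{From Sufficient Statistics to Parameters}

The first lemma lets us reuse the same samples after any linear change of variables. Its proof, in Appendix~\ref{app}, is a stability calculation.

\begin{lemma}\label{lem:mean}
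Assume \eqref{eq:N}. With probability at least $0.995$ over the clean samples, the following holds simultaneously for all $\tau\in[0,1]$ and all matrices $W$ with $\|WH_*W^T-I\|_2\le\tau$. Run with parameter $2\eps$ on the vectors $WT(x)$, for $x$ in the corrupted set, the algorithm of Fact~\ref{fact:filter} estimates $W\mu_*$ to Euclidean error $O(\eps\log(1/\eps)+\sqrt{\eps\tau})$.
\end{lemma}

\begin{lemma}\label{lem:local}
Let $\theta\in\R^D$ and $\tau=\|\theta-\theta^*\|_{H_*}$.
\begin{enumerate}
\item[(a)] $\Phi(\theta)-\Phi(\theta^*)-\langle\mu_*,\theta-\theta^*\rangle\gtrsim\min(\tau,\tau^2)$.
\item[(b)] If $\tau$ is below a small constant, then $\varrho=P_\theta/P_{\theta^*}$ satisfies $\|\varrho-1\|_{L^2(P_{\theta^*})}\lesssim\tau$. Moreover, $\E_\theta[Y^2]=(1\pm O(\tau))\E_{\theta^*}[Y^2]$ for every affine function $Y$ of $T$. In particular, $\dtv(P_\theta,P_{\theta^*})\lesssim\tau$ and $(1-O(\tau))H_*\preceq H_\theta\preceq(1+O(\tau))H_*$.
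\end{enumerate}
\end{lemma}

\begin{proof}
Take expectations under $P_{\theta^*}$, and let $g=\langle\theta-\theta^*,T-\mu_*\rangle$. We have $\E|g|^k\le(C_0k\tau)^k$ for $k\ge2$. For small $\tau$, the exponential series therefore gives $\E e^g=1+\tau^2/2+O(\tau^3)$ and $\E e^{2g}=1+O(\tau^2)$. The left side of (a) equals $\log\E e^g$. This proves (a) for small $\tau$, and convexity along rays from $\theta^*$ gives the rest.

For (b), $\varrho=e^g/\E e^g$, so $\E\varrho^2\le\E e^{2g}=1+O(\tau^2)$. Then $|\E[(\varrho-1)Y^2]|\lesssim\tau\|Y\|_{L^4}^2\lesssim\tau\,\E[Y^2]$. Minimizing over the constant term of $Y$ compares the variances.
\end{proof}

\begin{lemma}\label{lem:fit}
Suppose that $\|\wh\mu-\mu_*\|_{H_*^{-1}}\le\beta$, where $\beta$ is below a small constant. Given $\wh\mu$, in time $\poly(D,1/\eps,1/\zeta)$ one can find $\theta\in\Omega$ such that $\|\theta-\theta^*\|_{H_*}\lesssim\beta+\eps$ with probability at least $1-\zeta$.
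\end{lemma}

\begin{proof}
Let $\theta'$ minimize $\Phi(\theta)-\langle\wh\mu,\theta\rangle$ over $\Omega$, and let $\tau=\|\theta'-\theta^*\|_{H_*}$. Comparing the objective at $\theta'$ and at $\theta^*$, Lemma~\ref{lem:local}(a) gives $\min(\tau,\tau^2)\lesssim\beta\tau$. Hence $\tau\lesssim\beta$.

The objective has gradient $\mu_\theta-\wh\mu$ and Hessian $H_\theta$, and $\kappa I\preceq H_\theta\preceq DI$ on $\Omega$ with $\kappa=1/\poly(D)$. A projected gradient step of size $1/D$ is thus a $(1-\kappa/D)$-contraction with fixed point $\theta'$. By sampling from $P_\theta$, we can compute each step to any inverse polynomial accuracy $\gamma$, and the accumulated error is at most $\gamma D/\kappa$. Polynomially many steps give $\|\theta-\theta'\|_2\le\eps/\sqrt D$, and so $\|\theta-\theta'\|_{H_*}\le\eps$.
\end{proof}

\subsection{The Refinement Algorithm}

\begin{center}
\fbox{\parbox{0.92\textwidth}{
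\textbf{Algorithm 1.} Set $\wh H_0=\wh H$. For $k=0,1,\dots,\lceil\log_2(1/\eps)\rceil$:
\begin{enumerate}
\item Estimate $\wh H_k^{-1/2}\mu_*$ by Lemma~\ref{lem:mean}, and multiply by $\wh H_k^{1/2}$ to get $\wh\mu_k$.
\item Apply Lemma~\ref{lem:fit} to $\wh\mu_k$ to get $\theta_k\in\Omega$.
\item By sampling from $P_{\theta_k}$, compute $\wh H_{k+1}$ with $(1-\eps)H_{\theta_k}\preceq\wh H_{k+1}\preceq(1+\eps)H_{\theta_k}$.
\end{enumerate}
Return the last $\theta_k$.}}
\end{center}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
Step 3 takes polynomial time because $T$ is bounded and $H_{\theta_k}\succeq I/\poly(D)$. Make the total failure probability of Steps 2 and 3 at most $0.005$, and work on the event of Lemma~\ref{lem:mean}.

Let $\tau_k=\|\theta_k-\theta^*\|_{H_*}$. In round $0$, Lemma~\ref{lem:mean} applies with $\tau=1$. Since $\wh H\asymp H_*$, we get $\tau_0\lesssim\sqrt\eps$. As long as $\tau_k$ is small, Lemma~\ref{lem:local}(b) shows that Lemma~\ref{lem:mean} applies in round $k+1$ with $\tau=O(\tau_k+\eps)$. Therefore
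\[
\tau_{k+1}\le C\big(\eps\log(1/\eps)+\sqrt{\eps\tau_k}\big)\le\tau_k/2+O(\eps\log(1/\eps)).
\]
All the $\tau_k$ thus stay small, and the last one is $O(\eps\log(1/\eps))$. Lemma~\ref{lem:local}(b) converts this into the total variation bound.
\end{proof}

\section{A Poincar\'e Inequality for Ising Models of Width One}\label{sec:poincare}

Fix $\theta\in\Omega_\alpha$, and let $X\sim P_\theta$ and $\Sigma=\cov[X]$. Define
\[
L=I-J,\qquad m_i=\E[\ell_i^2],\qquad K=L+\diag(m_i),\qquad K_x=K+\diag(\ell_i(x)^2).
\]
Put $r_i=1-\sum_j|J_{ij}|\ge0$, and let $\sigma_{ij}\in\{\pm1\}$ be the sign of $J_{ij}$. Then
\begin{equation}\label{eq:L}
u^TLu=\sum_ir_iu_i^2+\sum_{i<j}|J_{ij}|(u_i-\sigma_{ij}u_j)^2 .
\end{equation}
We have $0\preceq L\preceq2I$ and $K\preceq K_x\lesssim I$. The matrix $K$ is positive definite, since $m_i=0$ forces $r_i=1$. Let $G=K^{-1}$ and $G_x=K_x^{-1}\preceq G$. The norms $\|\cdot\|_G$ and $\|\cdot\|_{G_x}$ are dual to $\|\cdot\|_K$ and $\|\cdot\|_{K_x}$. We prove the following stronger form of Theorem~\ref{thm:kls}.

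\begin{theorem}\label{thm:poincare}
We have $\Sigma\asymp G$, and $\var[F]\lesssim\E\|\nabla F(X)\|_{G_X}^2$ for every $F$.
\end{theorem}

Two estimates will be used repeatedly. First, for any weights $0\le n_j\lesssim1$, equation \eqref{eq:L} and the bound $u_i^2\le2u_j^2+2(u_i-\sigma_{ij}u_j)^2$ give
\begin{equation}\label{eq:transfer}
\sum_{i,j}|J_{ij}|\,n_j\,(u_i^2+u_j^2)\lesssim u^TLu+\sum_jn_ju_j^2 .
\end{equation}
Second, the mean value theorem and $0\le1-\tanh'(y)\le y^2$ give
\begin{equation}\label{eq:U}
\partial_is_j=L_{ij}+U_{ij}(x),\qquad\text{where }\ |U_{ij}(x)|\le|J_{ij}|\max\{\ell_j(x)^2,\ell_j(x^{\oplus i})^2\}.
\end{equation}

\subsection{Anti-concentration of Linear Forms}

The lower bound on $\Sigma$ is a Cram\'er--Rao argument.

\begin{lemma}\label{lem:cr}
We have $\E[ss^T]\lesssim K$ and $\Sigma\gtrsim G$. Consequently, for all $b$, $x$ and $i$,
\begin{equation}\label{eq:norms}
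\|b\|_2\lesssim\|b\|_{G_x}\le\|b\|_G\lesssim\|b\|_1,\qquad\|Gb\|_\infty\lesssim\|b\|_G,\qquad\|J_i\|_G^2\lesssim m_i .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:ibp}, $\E[s_is_j]=\E[v_i\,\partial_is_j]$. For $i=j$ this is at most $1=L_{ii}$. For $i\ne j$ it equals $L_{ij}+O(|J_{ij}|(m_i+m_j))$, by \eqref{eq:U} and $P_\theta(x^{\oplus i})\asymp P_\theta(x)$. Now \eqref{eq:transfer} with $n=m$ gives $\E[ss^T]\lesssim K$.

Given $b$, let $z=(\E V)^{-1}Gb$. Since $(1/\E v_i-1)^2\lesssim m_i$, we have $\|z-Gb\|_2\lesssim\|Gb\|_K$, and so $\|z\|_K\lesssim\|Gb\|_K=\|b\|_G$. By \eqref{eq:ibp},
\[
\|b\|_G^2=\cov[b^TX,z^Ts]\lesssim\|b\|_\Sigma\|z\|_K\lesssim\|b\|_\Sigma\|b\|_G .
\]
Thus $G\lesssim\Sigma$. In particular $G_{ii}\lesssim1$, which yields $\|b\|_G\lesssim\|b\|_1$ and $|(Gb)_i|\le G_{ii}^{1/2}\|b\|_G\lesssim\|b\|_G$. Finally, $G_x\gtrsim I$ and $\|J_i\|_G^2\lesssim\var[\ell_i]\le m_i$.
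\end{proof}

\begin{lemma}\label{lem:smallball}
There is $c>0$ such that every affine function $Y=b_0+b^TX$ satisfies $\Pr[|Y|\ge c\|b\|_G]\ge c$.
\end{lemma}

\begin{proof}
For $z\in\R^d$, let $W_z=\sum_jv_jz_jb_j$. Apply \eqref{eq:ibp} and \eqref{eq:chain} to $\E[\sin(\omega Y)\,z^Ts]$, where $\omega>0$. By Lemma~\ref{lem:cr},
\begin{equation}\label{eq:cos}
|\E[W_z\cos(\omega Y)]|\le C\|z\|_K/\omega+\omega\sum_j|z_j|b_j^2 .
\end{equation}
Since $1-\cos y\le\min(2,y^2/2)$, a bound $\E[1-\cos(\omega Y)]\ge\kappa$ implies $\Pr[|\omega Y|\ge\sqrt\kappa]\ge\kappa/4$. We prove the claim for the norms $\|b\|_\infty$, $\|b\|_2$ and $\|b\|_G$ in turn.

For $\|b\|_\infty$, condition on all spins except the one with the largest coefficient. One of its two values gives $|Y|\ge\|b\|_\infty$, and each value has probability $\gtrsim1$.

Next let $\|b\|_2=1$, and take $z=b$. Then $c_1\le W_z\le1$ for a constant $c_1>0$, and the right side of \eqref{eq:cos} is at most $C/\omega+\omega\|b\|_\infty$. Let $\omega$ be a large constant. If $\|b\|_\infty$ is below a small constant, we obtain $\E[1-\cos(\omega Y)]\ge\E[W_z(1-\cos(\omega Y))]\ge c_1/2$. Otherwise the previous case applies.

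Finally let $\|b\|_G=1$, and take $z=Gb$. Then $z^Tb=\|z\|_K=1$ and $\|z\|_\infty\lesssim1$. Also $\E|W_z-1|\le\sum_jm_j|z_jb_j|\lesssim\|b\|_2$. Hence $|\E\cos(\omega Y)|\lesssim1/\omega+\omega\|b\|_2^2+\|b\|_2$. This gives $|\E\cos(\omega Y)|\le1/2$ if $\omega$ is a large constant and $\|b\|_2$ is below a small constant. Otherwise the previous case applies.
\end{proof}

\subsection{The Two-Spin Estimate}

\begin{lemma}\label{lem:bochner}
For every $f$, with $u=\nabla f$,
\[
\E\Big[u^TLu+\sum_i\big(\ell_i^2u_i^2+\|\nabla u_i\|_2^2\big)\Big]\ \lesssim\ \E[(\Delta f)^2]\ \le\ \E\Big[2\|u\|_2^2+\sum_i\|\nabla u_i\|_2^2\Big].
\]
\end{lemma}

\begin{proof}
Expand the square and distribute each diagonal term over the pairs that contain its index:
\begin{equation}\label{eq:split}
\E[(\Delta f)^2]=\sum_ir_i\E[(\Delta_if)^2]+\sum_{i<j}\E\Big[|J_{ij}|\big((\Delta_if)^2+(\Delta_jf)^2\big)+2\Delta_if\,\Delta_jf\Big].
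\end{equation}
Fix $i<j$ and condition on all other spins. Let $\|\cdot\|$ be the conditional $L^2$ norm, and let $Q_{ij}$ be the conditional expectation of the bracket. Replacing $x_j$ by $-x_j$ if necessary, assume that $\beta=J_{ij}\in[0,1]$. Write $\ell_i=a_i+\beta x_j$ and $\ell_j=a_j+\beta x_i$, and put $\omega=\beta^2+a_i^2+a_j^2$. Then $\ell_i^2+\ell_j^2\lesssim\omega\lesssim1$.

Let $\rho\ge0$ be the correlation coefficient of $X_i$ and $X_j$. Its square is the product of the two regression slopes, which are given by \eqref{eq:slope} with $a=a_i$ and $a=a_j$. Together with $\tanh\beta\le\beta-\beta^3/5$, this gives
\[
\beta-\rho\gtrsim\beta\omega .
\]
The regression residuals $s_i,s_j$ lie in the span of $1,x_i,x_j$ and have correlation coefficient $-\rho$.

Decompose $f=z_0+z_ix_i+z_jx_j+g$, with $g$ orthogonal to $1,x_i,x_j$. Then $\E[g\mid X_i]=\E[g\mid X_j]=0$, so $\Delta_if=z_is_i+g$ and $\Delta_jf=z_js_j+g$. With $y_i=z_i\|s_i\|$ and $y_j=z_j\|s_j\|$, we get
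\begin{align*}
Q_{ij}&=2(1+\beta)\|g\|^2+\rho(y_i-y_j)^2+(\beta-\rho)(y_i^2+y_j^2)\\
&\gtrsim\|g\|^2+\beta(y_i-y_j)^2+\beta\omega(y_i^2+y_j^2),
\end{align*}
where we used $(y_i-y_j)^2\le2(y_i^2+y_j^2)$. Since $\|s_i\|\asymp1$ and $\|s_i\|=1-O(\omega)$, we have $|z_i-y_i|\lesssim\omega|y_i|$, and likewise for $j$. Each of the four states of $(X_i,X_j)$ has probability $\gtrsim1$. Hence $|u_i-z_i|$, $|u_j-z_j|$ and $|\partial_i\partial_jf|$ are $O(\|g\|)$ at every state. It follows that, at every state,
\[
Q_{ij}\gtrsim(\partial_i\partial_jf)^2+\beta(u_i-u_j)^2+\beta(\ell_i^2u_i^2+\ell_j^2u_j^2).
\]
Undoing the sign change turns $u_i-u_j$ into $u_i-\sigma_{ij}u_j$. We also have $\E[(\Delta_if)^2]=\E[v_iu_i^2]\gtrsim\E[(1+\ell_i^2)u_i^2]$. Substitute both bounds into \eqref{eq:split}. The lower bound follows from \eqref{eq:L} and $r_i+\sum_j|J_{ij}|=1$.

For the upper bound, $g$ is an orthogonal projection of $(\partial_i\partial_jf)x_ix_j$. The conditional expectation of $2\Delta_if\,\Delta_jf$ is therefore
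\[
2\|g\|^2-2\rho y_iy_j\le2(\partial_i\partial_jf)^2+\beta(\|\Delta_if\|^2+\|\Delta_jf\|^2).
\]
Sum over $i<j$ and use $\E[(\Delta_if)^2]\le\E[u_i^2]$.
\end{proof}

\subsection{Averaging the Local Field}

Let $\lambda_i$ be the largest number such that
\begin{equation}\label{eq:lambda}
\E[\ell_i^2g^2+\|\nabla g\|_2^2]\ge\lambda_i\,\E[g^2]\qquad\text{for all }g:\{\pm1\}^d\to\R .
\end{equation}
Our goal is to show that $\lambda_i\gtrsim m_i$. We first compare $\lambda_i$ with the quantiles of $\ell_i^2$.

\begin{lemma}\label{lem:quantile}
If $a,p>0$ and $\Pr[|\ell_i|\ge a]\ge p$, then $\lambda_i\ge p^4a^2/1024$.
\end{lemma}

\begin{proof}
Run two copies $X^\tau,Y^\tau$ of the Glauber dynamics from arbitrary initial laws, using the same clocks and optimally coupled updates. Let $q_j(\tau)=\Pr[X^\tau_j\ne Y^\tau_j]$ and $q=\max_jq_j$. By \eqref{eq:slope}, $\frac12|\tanh y-\tanh y'|\le\tanh(|y-y'|/2)$. Jensen's inequality and the width bound then give
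\[
q_j'=-q_j+\tfrac12\E|t_j(X^\tau)-t_j(Y^\tau)|\le-q_j+\tanh\Big(\sum_k|J_{jk}|q_k\Big)\le-q_j+\tanh q .
\]
The Lipschitz function $q$ thus satisfies $q'\le-q^3/5$ almost everywhere. Hence $q(\tau)\le2/\sqrt\tau$, and $\E|\ell_i(X^\tau)-\ell_i(Y^\tau)|\le4/\sqrt\tau$.

Let $\phi=\min(|\ell_i|/a,1)$ and $\tau=(8/(ap))^2$. Taking $Y^0\sim P_\theta$, we find that $\E[\phi(X^\tau)\mid X^0=x]\ge p-4/(a\sqrt\tau)=p/2$ for every $x$. Now let $X^0\sim P_\theta$. For any $g$,
\begin{align*}
\frac{p^2}4\E[g^2]\le\E[g(X^0)^2\phi(X^\tau)^2]&\le2\E[g^2\phi^2]+2\E[(g(X^0)-g(X^\tau))^2]\\
&\le\frac2{a^2}\E[\ell_i^2g^2]+4\tau\,\E\|\nabla g\|_2^2 .
\end{align*}
The last step uses $\E[(g(X^0)-g(X^\tau))^2]=2\E[g\,(I-e^{-\tau\Delta})g]\le2\tau\E[g\,\Delta g]$. Substituting the value of $\tau$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poincare}]
Let $R\ge1$ be the least number with $m_i\le R\lambda_i$ for all $i$. It is finite by Lemma~\ref{lem:quantile}.

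Given $F$, solve $\Delta f=F-\E F$ and let $u=\nabla f$. Lemma~\ref{lem:bochner}, together with \eqref{eq:lambda} for $g=u_i$, gives $\E\|u\|_{K_X}^2\lesssim R\,\var[F]$. Since $\|(I-V)u\|_2^2\le\sum_i\ell_i^2u_i^2$, we also have $\|Vu\|_{K_x}\lesssim\|u\|_{K_x}$. Applying Cauchy--Schwarz to $\var[F]=\E[\nabla F^TVu]$, we conclude that
\begin{equation}\label{eq:weak}
\var[F]\lesssim R\;\E\|\nabla F\|_{G_X}^2\qquad\text{for all }F .
\end{equation}

We claim that $R\lesssim1$. If $R>1$, choose $i$ with $m_i=R\lambda_i>0$, and let $\gamma=\|J_i\|_G^2$. Lemmas~\ref{lem:smallball} and~\ref{lem:quantile} give $\lambda_i\gtrsim\gamma$, so
\[
R\gamma\lesssim m_i .
\]
Let $Y=\ell_i-\E\ell_i$. By \eqref{eq:weak}, $\E[Y^2]\lesssim R\gamma$. We have $\partial_j(Y^2)=2J_{ij}Y-2J_{ij}^2x_j$, so \eqref{eq:norms} gives $\|\nabla(Y^2)\|_G\lesssim|Y|\sqrt\gamma+\gamma$. A second application of \eqref{eq:weak} gives $\var[Y^2]\lesssim R^2\gamma^2$. Therefore
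\[
\E[\ell_i^4]\lesssim m_i^2+R^2\gamma^2\lesssim m_i^2,
\]
with constants independent of $R$. By the Paley--Zygmund inequality, $\Pr[\ell_i^2\ge m_i/2]\gtrsim1$. Lemma~\ref{lem:quantile} now gives $\lambda_i\gtrsim m_i$, which is the claim.

Thus \eqref{eq:weak} is the required inequality. For linear $F$ it gives $\Sigma\lesssim G$, and the reverse bound is in Lemma~\ref{lem:cr}.
\end{proof}

\section{Concentration and Anti-concentration of Degree-2 Polynomials}\label{sec:quad}

We keep the notation of Section~\ref{sec:poincare}, and write $\wt x=x-\E X$ and $\nu(A)=\|G^{1/2}AG^{1/2}\|_F$. For symmetric $A$, the quantity $\tr(AGAG)$ is monotone in $G\succeq0$. Hence $\nu(A)\asymp\|\Sigma^{1/2}A\Sigma^{1/2}\|_F\gtrsim\|A\|_F$.

\begin{theorem}\label{thm:quad}
Let $F(x)=\wt x^TA\wt x+b^T\wt x$, where $A$ is symmetric.
\begin{enumerate}
\item[(a)] $\|F-\E F\|_{L^p}\lesssim p\,(\nu(A)+\|b\|_G)$ for all $p\ge2$.
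\item[(b)] If $A$ has zero diagonal, then $\var[F]\gtrsim\nu(A)^2+\|b\|_G^2$.
\end{enumerate}
\end{theorem}

In this section we apply \eqref{eq:transfer} with the weights $n_j=m_j+\ell_j(x)^2$, so that its right side is $\|u\|_{K_x}^2$. By \eqref{eq:norms} we have $J_{ij}^2\lesssim m_j$. Thus \eqref{eq:U} gives $|U_{ij}|\lesssim|J_{ij}|n_j$.

\subsection{Linear Forms Are Sub-Gaussian}

Tilting the measure changes the field, and this can increase the covariance by an unbounded factor. The next proof therefore tracks how the numbers $m_i$ move along the tilt.

\begin{lemma}\label{lem:subg}
For all $b\in\R^d$, we have $\log\E\exp(b^T\wt X)\lesssim\|b\|_G^2$.
\end{lemma}

\begin{proof}
We first show that, for all $a\in\R^d$,
\begin{equation}\label{eq:varl}
\var\Big[\sum_ia_i\ell_i^2\Big]\lesssim\|a\|_2^2 .
\end{equation}
Indeed, $|\partial_j\ell_i^2|\le2|J_{ij}|(|\ell_i|+|J_{ij}|)\lesssim|J_{ij}|\sqrt{n_i}$. By Cauchy--Schwarz and \eqref{eq:transfer}, every $w$ satisfies
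\[
\Big|w^T\nabla\sum_ia_i\ell_i^2\Big|\lesssim\|a\|_2\Big(\sum_{i,j}|J_{ij}|n_iw_j^2\Big)^{1/2}\lesssim\|a\|_2\|w\|_{K_x}.
\]
Duality and Theorem~\ref{thm:poincare} give \eqref{eq:varl}.

Suppose now that $\|b\|_\infty\le1$. For $\tau\in[0,1]$, the model $(J,h+\tau b)$ lies in $\Omega_{\alpha+1}$. Let $y(\tau)$ be its mean, and let $\Sigma(\tau)$, $m(\tau)$ and $K(\tau)$ be defined as before for this model. Then $y'=\Sigma(\tau)b$. Put
\[
w=y(1)-y(0),\qquad\mathcal I=\int_0^1\|b\|_{\Sigma(\tau)}^2\,d\tau=b^Tw .
\]
Since $K(\tau)\lesssim\Sigma(\tau)^{-1}$, we have $\int_0^1\|y'\|_{K(\tau)}^2\,d\tau\lesssim\mathcal I$. In particular $w^TLw\lesssim\mathcal I$.

In the model at time $\tau$ we have $m_i'=\cov[\ell_i^2,b^TX]+2b_i\E\ell_i$. By \eqref{eq:varl} and $\Sigma(\tau)\gtrsim I$, this gives $\|m'\|_2\lesssim\|b\|_{\Sigma(\tau)}$. The numbers $o_i=\int_0^1|m_i'|\,d\tau$ therefore satisfy $\sum_io_i^2\lesssim\mathcal I$. There are two cases for each $i$.
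\begin{itemize}
\item If $o_i\le m_i(0)/2$, then $m_i(\tau)\ge m_i(0)/2$ throughout. So $m_i(0)w_i^2\le2\int_0^1m_i(\tau)y_i'(\tau)^2\,d\tau$.
\item Otherwise $m_i(0)\le2o_i$ and $m_i(1)\le3o_i$. Since $y_i^2=(\E t_i)^2\le m_i$ at all times, we get $w_i^2\le10o_i$. So $m_i(0)w_i^2\le20o_i^2$.
\end{itemize}
Summing over $i$ gives $\|w\|_K^2\lesssim\mathcal I$. As $\mathcal I=b^Tw\le\|b\|_G\|w\|_K$, it follows that $\mathcal I\lesssim\|b\|_G^2$. This settles the case $\|b\|_\infty\le1$, because $\log\E\exp(b^T\wt X)=\int_0^1(1-\tau)\|b\|_{\Sigma(\tau)}^2\,d\tau\le\mathcal I$.

For general $b$, let $b'$ be the point of $[-1,1]^d$ nearest to $b$ in the norm $\|\cdot\|_G$, and let $z=G(b-b')$. By optimality, $b'$ maximizes $u\mapsto z^Tu$ over $[-1,1]^d$. Hence $0\le\|z\|_1=z^Tb'=b^TGb'-\|b'\|_G^2$. This gives $\|b'\|_G\le\|b\|_G$ and $\|z\|_1\le\|b\|_G^2$. The columns of $K$ have bounded $\ell_1$-norm, so $|(b-b')^T\wt X|\le2\|Kz\|_1\lesssim\|b\|_G^2$. It remains to apply the previous case to $b'$.
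\end{proof}

Thus Fact~\ref{fact:hkz} applies to $\xi=K^{1/2}\wt X$ with $\kappa\lesssim1$. Since $\Sigma\asymp G$, we also have $\|Y\|_{L^4}\lesssim\|Y\|_{L^2}$ for every affine function $Y$ of $X$.

\subsection{Concentration}

The next lemma adapts the usual derivation of moment bounds from a Poincar\'e inequality (see \cite{Led01}) to our discrete gradient.

\begin{lemma}\label{lem:moments}
Let $\Gamma(x)=\|\nabla F(x)\|_{G_x}$. If $p\ge2$ is a power of two, then $\|F-\E F\|_{L^p}\lesssim p\,\|\Gamma\|_{L^p}$.
\end{lemma}

\begin{proof}
Assume that $\E F=0$. The case $p=2$ is Theorem~\ref{thm:poincare}. For an integer $k\ge2$, apply \eqref{eq:chain} to $F^k$ and bound the remainder through its $\ell_1$-norm. By \eqref{eq:norms},
\[
\|\nabla(F^k)\|_{G_x}\le k|F|^{k-1}\Gamma+Ck^2\Gamma^2(|F|+C\Gamma)^{k-2}.
\]
Let $a=\|F\|_{L^{2k}}$ and $g=\|\Gamma\|_{L^{2k}}$. Theorem~\ref{thm:poincare} and H\"older's inequality give
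\[
\var[F^k]^{1/2}\lesssim ka^{k-1}g+k^2g^2(a+Cg)^{k-2}.
\]
If $a\ge C_1kg$ for a large constant $C_1$, this implies $\var[F^k]\le a^{2k}/4$, and hence $\frac34a^{2k}\le\|F\|_{L^k}^{2k}$. So in all cases
\[
\|F\|_{L^{2k}}\le\max\big\{C_1k\|\Gamma\|_{L^{2k}},\ (4/3)^{1/(2k)}\|F\|_{L^k}\big\}.
\]
Iterate over $k=2,4,\dots,p/2$. The product of the factors $(4/3)^{1/(2k)}$ is bounded.
\end{proof}

The gradient of a quadratic form contains a correction from the diagonal, which we bound next.

\begin{lemma}\label{lem:diag}
For every diagonal matrix $\Lambda$ and every $p\ge2$, we have $\|G^{1/2}\Lambda\|_F\lesssim\|\Lambda\|_F$ and
\[
\big\|\,\|\Lambda X\|_{G_X}\big\|_{L^p}\lesssim\|\Lambda\|_F+\sqrt{p\,\|\Lambda\|_2\|\Lambda\|_F}.
\]
\end{lemma}

\begin{proof}
The first bound holds because $G_{jj}\lesssim1$. By duality and the definitions of $K$ and $K_x$, every $a\in\R^d$ satisfies
\begin{equation}\label{eq:mass}
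\|(a_j\sqrt{m_j})_j\|_G\le\|a\|_2,\qquad\|(a_j\ell_j(x))_j\|_{G_x}\le\|a\|_2 .
\end{equation}
Also $\|LG^{1/2}\|_2\le\sqrt2$, since $L^2\preceq2L\preceq2K$. Write $\Lambda=\Lambda L+\Lambda J$, and apply \eqref{eq:mass} to the columns of $\Lambda JG^{1/2}$. Using \eqref{eq:norms},
\[
\nu(\Lambda)\le\sqrt2\,\|G^{1/2}\Lambda\|_F+\Big(\sum_{j:\,m_j>0}\Lambda_{jj}^2\|J_j\|_G^2/m_j\Big)^{1/2}\lesssim\|\Lambda\|_F .
\]
The same bound for $\Lambda^2$ gives $\|G^{1/2}\Lambda\|_2^2\le\nu(\Lambda^2)\lesssim\|\Lambda\|_2\|\Lambda\|_F$.

Now write $x=\ell(x)+\E[t-\ell]+L\wt x$, and note that $|\E[t_j-\ell_j]|\le\sqrt{m_j}$. By \eqref{eq:mass}, the first two terms contribute at most $2\|\Lambda\|_F$ to $\|\Lambda x\|_{G_x}$. The third contributes at most $\|(G^{1/2}\Lambda)(LG^{1/2})\xi\|_2$, to which we apply Fact~\ref{fact:hkz}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quad}(a)]
Lemma~\ref{lem:subg} handles the linear part. We may therefore assume that $b=0$, that $\nu(A)=1$, and that $p$ is a power of two. Then $F=\xi^TB\xi$, where $B=G^{1/2}AG^{1/2}$ and $\|B\|_F=1$. Split the spectral decomposition as $B=B'+B''$, where $B'$ contains the eigenvalues of magnitude above $1/p$.

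We have $\tr|B'|\le p$ and $\|B'\|_2\le1$. Fact~\ref{fact:hkz} with $W=|B'|^{1/2}$ gives $\|\xi^TB'\xi\|_{L^p}\lesssim p$.

Let $A''=K^{1/2}B''K^{1/2}$, and let $\Lambda$ be its diagonal part. Then $\|\Lambda\|_F\lesssim1$ and $\|\Lambda\|_2\lesssim1/p$. By \eqref{eq:product}, the gradient of $\xi^TB''\xi=\wt x^TA''\wt x$ is $2A''\wt x-2\Lambda x$. Its $G_x$-norm is at most $2\|B''\xi\|_2+2\|\Lambda x\|_{G_x}$. This has $L^p$ norm $O(1)$, by Fact~\ref{fact:hkz} and Lemma~\ref{lem:diag}. Lemma~\ref{lem:moments} finishes the proof.
\end{proof}

\subsection{Anti-concentration}

\begin{proof}[Proof of Theorem~\ref{thm:quad}(b)]
Write $\nu=\nu(A)$. It suffices to prove $\var[F]\gtrsim\nu^2$, since part (a) then gives $\|b\|_G^2\asymp\var[b^TX]\lesssim\var[F]+\nu^2\lesssim\var[F]$.

We start with a Euclidean bound. Since $\nabla F=2A\wt x+b$ and $\Sigma\gtrsim I$, we have $\E\|\nabla F\|_2^2\gtrsim\|A\|_F^2$. The upper bound in Lemma~\ref{lem:bochner} then gives $\E[(\Delta F)^2]\lesssim\E\|\nabla F\|_2^2$. As $\E\|\nabla F\|_2^2\asymp\cov[F,\Delta F]$, Cauchy--Schwarz yields
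\begin{equation}\label{eq:euclid}
\E\|\nabla F\|_2^2\lesssim\var[F].
\end{equation}

We now construct a test function that correlates with $F$. Let $\Lambda$ be the diagonal part of $GA$, and put
\[
B=GA-\Lambda,\qquad y=B\wt x,\qquad\Psi=s^Ty .
\]
Let $\beta_i=\|GA_i\|_\infty$. This bounds $|\Lambda_{ii}|$ and every $|B_{ji}|$. By \eqref{eq:norms}, $\|\beta\|_2^2\lesssim\tr(AGA)\lesssim\nu^2$. Hence $\|\Lambda\|_F\lesssim\nu$ and
\[
\|K^{1/2}BG^{1/2}\|_F\le\nu+C\|\Lambda G^{1/2}\|_F\lesssim\nu .
\]
It follows that $\E\|y\|_K^2\lesssim\nu^2$. Moreover $\E[\ell_j^2y_j^2]\le\|\ell_j\|_{L^4}^2\|y_j\|_{L^4}^2\lesssim m_j\E[y_j^2]$, so $\E\|y\|_{K_X}^2\lesssim\nu^2$ as well.

We claim that $\var[\Psi]\lesssim\nu^2$. By \eqref{eq:product} and \eqref{eq:U},
\[
\partial_i\Psi=(B^Ts)_i+((L+U)y)_i-2x_i\sum_jL_{ij}B_{ji}-2x_i\sum_jU_{ij}B_{ji}.
\]
By Theorem~\ref{thm:poincare}, it is enough to show that each of these four vectors has expected squared $G_X$-norm $O(\nu^2)$.
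\begin{itemize}
\item Lemma~\ref{lem:cr} gives $\E\|B^Ts\|_G^2\lesssim\|K^{1/2}BG^{1/2}\|_F^2$.
\item Cauchy--Schwarz and \eqref{eq:transfer} give $|w^T(L+U)y|\lesssim\|w\|_{K_x}\|y\|_{K_x}$ for all $w$. Hence $\|(L+U)y\|_{G_x}\lesssim\|y\|_{K_x}$.
\item The third vector is $\Lambda'x$ for a fixed diagonal matrix with $|\Lambda'_{ii}|\le4\beta_i$. Apply Lemma~\ref{lem:diag} with $p=2$.
\item By \eqref{eq:transfer}, the inner product of the fourth vector with any $w$ is at most
\[
C\sum_i\beta_i|w_i|\sum_j|J_{ij}|n_j\lesssim\|\beta\|_2\Big(\sum_{i,j}|J_{ij}|n_jw_i^2\Big)^{1/2}\lesssim\nu\,\|w\|_{K_x}.
\]
\end{itemize}
This proves the claim.

Since $B$ has zero diagonal, $y_j$ does not depend on $x_j$. So \eqref{eq:ibp} gives $\E\Psi=0$ and
\[
\cov[F,\Psi]=\E[\nabla F^TVy]=2\tr(AGA\Sigma)-\E\big[\nabla F^T\big(\Lambda\wt X+(I-V)y\big)\big].
\]
The trace is $\gtrsim\nu^2$. We have $\E\|\Lambda\wt X+(I-V)y\|_2^2\lesssim\|\Lambda\|_F^2+\E\|y\|_{K_X}^2\lesssim\nu^2$, so by \eqref{eq:euclid} the last term is $O(\nu\var[F]^{1/2})$. By the claim, the left side is also $O(\nu\var[F]^{1/2})$. Hence $\nu\lesssim\var[F]^{1/2}$.
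\end{proof}

\section{Robustly Learning Ising Models of Width One}\label{sec:ising}

Ising models form an exponential family with $T(x)=((x_ix_j)_{i<j},(x_i)_i)$ and $D=d(d+1)/2$. It remains to verify Condition~\ref{cond} and to compute the preconditioner $\wh H$.

Write $\mathsf x=(1,x)\in\R^{d+1}$ and $S_\theta=\E_\theta[\mathsf X\mathsf X^T]$. For $S\succ0$ and $w\in\R^D$, define
\[
q_S(w)=\min\big\{\tr(MSMS):\ M=M^T,\ \ \mathsf x^TM\mathsf x-\langle w,T(x)\rangle\text{ is constant on }\{\pm1\}^d\big\}.
\]
The constraint fixes the off-diagonal entries of $M$ as linear functions of $w$ and leaves the diagonal free. So $q_S$ is a quadratic form, and its matrix can be computed by least squares. It is monotone in $S$, and $q_{cS}=c^2q_S$.

\begin{lemma}\label{lem:fisher}
For $\theta\in\Omega_\alpha$, we have $q_{S_\theta}(w)\asymp\|w\|_{H_\theta}^2$, as well as $S_\theta\gtrsim I/d$ and $H_\theta\gtrsim I/d^2$.
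\end{lemma}

\begin{proof}
Write $\mathsf x^TM\mathsf x=a+b^T\wt x+\wt x^TA\wt x$, where $A$ is the lower right $d\times d$ block of $M$. The vector $(1,\wt X)$ has second moment matrix $\diag(1,\Sigma)$, so a change of basis gives
\[
\tr(MS_\theta MS_\theta)=a^2+\tfrac12\|b\|_\Sigma^2+\tr(A\Sigma A\Sigma).
\]
By Theorem~\ref{thm:quad}(a), this is $\gtrsim\|w\|_{H_\theta}^2$ for every feasible $M$. We can choose the diagonal of $M$ so that $A$ has zero diagonal and $a=0$. For that choice, Theorem~\ref{thm:quad}(b) gives the reverse inequality.

Next, for any $a$ and $b$ we have $\E[(a+b^TX)^2]=(a+b^T\E X)^2+\|b\|_\Sigma^2\gtrsim(a^2+\|b\|_2^2)/d$. Thus $S_\theta\gtrsim I/d$, and monotonicity gives $q_{S_\theta}(w)\gtrsim\|w\|_2^2/d^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\delta$ exceeds a small constant, any output satisfies the total variation bound. We therefore assume that $\delta$ is small and, as before, that \eqref{eq:N} holds.

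We first check Condition~\ref{cond} for $\Omega_\alpha$. This set is compact and convex, has diameter $O(\sqrt d)$, and projection onto it is a convex quadratic program of polynomial size. Up to an additive constant, each $\langle w,T\rangle$ has the form in Theorem~\ref{thm:quad} with $A$ of zero diagonal. The two parts of that theorem give item~1. Item~2 is in Lemma~\ref{lem:fisher}. By concavity, $\sum_j\tanh|J_{ij}|\le d\tanh(1/d)\le1-1/(5d^2)$, so Fact~\ref{fact:glauber} gives item~3.

We next compute $\wh H$, working on the event of Lemma~\ref{lem:mean}. Let $S=S_{\theta^*}$ and $S^{(0)}=(d+1)I\succeq S$. Suppose that $S^{(k)}\succeq S$, and consider
\[
(S^{(k)})^{-1/2}\,\mathsf X\mathsf X^T(S^{(k)})^{-1/2}
\]
as a random vector. It is a known affine function of $T(X)$. Its inner product with a symmetric matrix $B$ of unit Frobenius norm is $\mathsf X^TM\mathsf X$, where $M=(S^{(k)})^{-1/2}B(S^{(k)})^{-1/2}$. By Lemma~\ref{lem:fisher},
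\[
\var[\mathsf X^TM\mathsf X]\lesssim\tr(MSMS)\le\tr(MS^{(k)}MS^{(k)})=1 .
\]
After rescaling by a constant, Lemma~\ref{lem:mean} with $\tau=1$ therefore estimates the mean of this vector to Frobenius error $O(\sqrt\eps)\le1/4$. Symmetrizing and undoing the change of basis, we obtain $\wh S$ with $-S^{(k)}/4\preceq\wh S-S\preceq S^{(k)}/4$. Set $S^{(k+1)}=\wh S+S^{(k)}/4$. Then
\[
S\preceq S^{(k+1)}\preceq S+S^{(k)}/2 .
\]
By induction, $S^{(k)}\preceq2S+2^{-k}S^{(0)}$. Since $S\gtrsim I/d$, after $k=O(\log(2d))$ rounds we have $S\preceq S^{(k)}\preceq3S$, and so $q_S\le q_{S^{(k)}}\le9q_S$. By Lemma~\ref{lem:fisher}, a constant multiple $\wh H$ of the matrix of $q_{S^{(k)}}$ satisfies $H_{\theta^*}\preceq\wh H\lesssim H_{\theta^*}$.

Finally, run Algorithm 1 with this $\wh H$. Its analysis uses the same event of Lemma~\ref{lem:mean}. So with probability at least $99/100$, the output $\wh\theta\in\Omega_\alpha$ satisfies $\dtv(P_{\wh\theta},P_{\theta^*})\lesssim\delta$ and $\|\wh\theta-\theta^*\|_{H_{\theta^*}}\lesssim\delta$. Theorem~\ref{thm:quad}(b) turns the second bound into $\nu(\wh J-J^*)\lesssim\delta$, which gives both parameter estimates.
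\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:window}]
Let $\theta\in\Omega_\alpha$ and $\theta^+=(1+c_\alpha/\sqrt d)\theta$. The gradient of $\langle\theta,T\rangle$ is $\ell$, and $\|\ell(x)\|_{G_x}^2\le d$ by \eqref{eq:mass}. Theorem~\ref{thm:poincare} thus gives $\|\theta^+-\theta\|_{H_\theta}\lesssim c_\alpha$.

Apply Lemma~\ref{lem:local}(b) with base point $\theta$. If $c_\alpha$ is small, then $S_{\theta^+}\asymp S_\theta$ and $H_{\theta^+}\asymp H_\theta$, and $\varrho=P_{\theta^+}/P_\theta$ satisfies $\|\varrho-1\|_{L^2(P_\theta)}\le1$. Hence Lemma~\ref{lem:fisher} holds at $\theta^+$. So does item~1 of Condition~\ref{cond}, because $\E_{\theta^+}|Y|^p\le2\|Y\|_{L^{2p}(P_\theta)}^p$ for every $Y$.

To sample from $P_{\theta^+}$, draw $X^{(1)},\dots,X^{(n)}$ from $P_\theta$ and return $X^{(k)}$ with probability proportional to $\varrho(X^{(k)})$. This needs no partition function. The total variation error is at most $\E|\frac1n\sum_k\varrho(X^{(k)})-1|\le n^{-1/2}$, plus $n$ times the error of the sampler for $P_\theta$.

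Condition~\ref{cond} and Lemma~\ref{lem:fisher} therefore hold on the enlarged set. They are all that the preceding proof uses for the total variation bound.
\end{proof}

\appendix

\section{Omitted Proof from Section~\ref{sec:exp}}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:mean}]
Let $\lambda=\log(1/\eps)$ and $Z=H_*^{-1/2}(T(X)-\mu_*)$. Condition~\ref{cond} and Minkowski's inequality give $\big\|\,\|Z\|_2\big\|_{L^p}\le C_0p\sqrt D$. So there is a constant $C_1$ such that $\Pr[\|Z\|_2>C_1\lambda\sqrt D]\le\eps^2$, and $\Pr[|\langle u,Z\rangle|>C_1\lambda]\le\eps^2$ for every unit vector $u$.

Let $Z'=Z\cdot\mathbf 1[\|Z\|_2\le C_1\lambda\sqrt D]$ and $\psi(y)=\min(y^2,C_1^2\lambda^2)$. By Cauchy--Schwarz and the fourth moment bound, $\|\E Z'\|_2\le\eps$, and both $\E\langle u,Z'\rangle^2$ and $\E\psi(\langle u,Z'\rangle)$ equal $1-O(\eps)$.

Write $\wh\E$ for the average over the $N$ clean samples. Each of the following holds with probability at least $0.999$.
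\begin{enumerate}
\item At most $\eps N$ samples have $Z'\ne Z$. This is Markov's inequality.
\item $\|\wh\E Z'\|_2\lesssim\eps\lambda$. This follows from Chebyshev's inequality and \eqref{eq:N}.
\item $\|\wh\E[Z'Z'^T]-I\|_2\lesssim\eps\lambda$. Indeed, \eqref{eq:N} gives $(DN)^{1/4}\ge\sqrt{D/(\eps\lambda)}\gtrsim\lambda\sqrt D$, so Fact~\ref{fact:alpt} applies with $\kappa\lesssim1$. If $D$ is small, we first pad the vectors with zeros up to a large constant dimension.
\item $\wh\E\psi(\langle u,Z'\rangle)\ge1-O(\eps\lambda^2)$ for all unit $u$. The function $\psi$ is $2C_1\lambda$-Lipschitz and vanishes at $0$. Symmetrization and contraction therefore bound the expected uniform deviation by $O(\lambda\sqrt{D/N})=O(\eps\lambda^2)$, and Markov's inequality applies.
\end{enumerate}
Assume that all four hold. The last two give $\wh\E(\langle u,Z'\rangle^2-C_1^2\lambda^2)_+\lesssim\eps\lambda^2$ for all unit $u$. Hence any $O(\eps N)$ samples contribute $O(\eps\lambda^2)$ to $\wh\E\langle u,Z'\rangle^2$. By Cauchy--Schwarz, they contribute $O(\eps\lambda)$ to $\wh\E|\langle u,Z'\rangle|$. After deleting them, the remaining vectors $Z'$ have mean of norm $O(\eps\lambda)$ and second moment within $O(\eps\lambda^2)$ of $I$.

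Now take $W$ and $\tau$ as in the lemma, and let $W'=WH_*^{1/2}$. Then $\|W'\|_2\le\sqrt2$ and $\|W'W'^T-I\|_2\le\tau$. The $N$ points $W\mu_*+W'Z'$ are therefore $(2C\eps,O(\eps\lambda+\sqrt{\eps\tau}))$-stable with respect to $W\mu_*$, where $C$ is the constant of Fact~\ref{fact:filter}. The input differs from these points in at most $2\eps N$ positions, so Fact~\ref{fact:filter} gives the stated error.
\end{proof}

\end{document}
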